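\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,a4wide,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\cone}{cone}

\begin{document}
\title{Characterizing norms via the solvability of d.c.\ location problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a polyhedral norm, the Weber problem with attraction and repulsion has an optimal solution exactly when there are at least as many attracting as repelling points. We ask which other norms obey this counting rule. No other semialgebraic norm does, but non-polyhedral examples exist in every dimension $n\geq 2$. In the plane we determine all of them: the unit circle has to be a union of segments, and a growth condition has to hold at those corners where segments accumulate. Two norms with the same cones of linearity can thus behave differently. A planar norm which violates the rule does so with three points of each kind, and the number three is best possible. In dimension $n\geq 3$ no such number exists.
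\end{abstract}

\section{Introduction}

Placing a facility close to some given points and far from others is a classical application of d.c.\ programming, see e.g.\ \cite{CHJT92,DW91,LW17,ND97}. Let $n\geq 2$ and let $\gamma\colon\R^n\to\R$ be a {\em gauge}, i.e., a sublinear function which is positive outside the origin. Norms are the symmetric gauges. For attracting points $a_i$ and repelling points $b_j$, where repetitions are allowed, we study the problem
\begin{equation}\label{W}\tag{W}
\min_{x\in\R^n}\Big[\sum_{i=1}^{m_a}\gamma(x-a_i)-\sum_{j=1}^{m_b}\gamma(x-b_j)\Big].
\end{equation}
Vom Dahl and L\"ohne \cite[Theorem 1]{DL20} characterize the solvability of polyhedral d.c.\ problems by domains and recession cones. In \cite[Section 4]{DL20} they deduce for the sum norm that
\begin{center}
\eqref{W} has an optimal solution if and only if $m_a\geq m_b$.
\end{center}
We call this statement the {\em counting rule}. Their argument applies to every polyhedral gauge. Our question is which gauges obey the rule, and in particular whether it forces $\gamma$ to be polyhedral.

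The objective function of \eqref{W} differs from $(m_a-m_b)\gamma$ by a bounded function. It is therefore coercive for $m_a>m_b$ and unbounded below for $m_a<m_b$. So the counting rule holds if and only if the following property holds for all $m$:
\begin{itemize}
\item[(E$_m$)] Every instance of \eqref{W} with $m_a=m_b=m$ has an optimal solution.
\end{itemize}
Property (E$_1$) is always satisfied, with solution $a_1$. Moreover, (E$_{m+1}$) implies (E$_m$), since a point can be added to both lists. We also admit real weights and call
\begin{equation}\label{bal}
F(x)=\sum_i\mu_i\gamma(x-p_i),\qquad\text{where } \sum_i\mu_i=0
\end{equation}
and the sums are finite, a {\em balanced function}. The counting rule is implied by the property
\begin{itemize}
\item[(E)] Every balanced function attains its infimum.
\end{itemize}

The existence results we know of treat a prescribed distance. The role of the total weight in the plane is discussed in \cite{DW91}, and polyhedral gauges are the subject of \cite{DL20,LW17,ND97}. For the Euclidean norm, An, Nam and Yen \cite[Lemma 3.9 and Proposition 3.10]{ANY16} compute the lower limit of a balanced function at infinity and give unsolvable instances with a single repelling point. Durier \cite{Durier90}, in a study of location problems with positive weights, characterizes polyhedral gauges by a property of their subdifferential. The limits of distance functions at infinity, which are behind our arguments, are the horofunctions described by Walsh \cite{Walsh07}. These limits alone do not decide solvability. It also matters from which side they are approached.

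Section \ref{sec2} contains the existence results. We first show that a semialgebraic gauge with (E$_2$) is polyhedral. Then we characterize the planar gauges obeying the counting rule and show that (E$_3$) implies (E) for $n=2$. For $n\geq3$ we prove that no single property (E$_m$) implies the rule. In Section \ref{sec3} we see that polyhedrality is recovered if a bound on the solutions is required.

Some notation is needed. We write $s_+:=\max\{s,0\}$, $\|\cdot\|$ for the Euclidean norm and $\gamma'(u;v)$ for the one-sided directional derivative. Let $S:=\{x\mid\gamma(x)=1\}$ and $K:=\partial\gamma(0)$, so that $\gamma(x)=\max_{y\in K}y^Tx$. For $y\in K$, the set
$$C_y:=\{x\in\R^n\mid y^Tx=\gamma(x)\}=\{x\in\R^n\mid y\in\partial\gamma(x)\}$$
is a closed convex cone. If it has interior points, $C_y\cap S$ is called a {\em facet}. For a balanced function \eqref{bal} we set $d:=\sum_i\mu_ip_i$.

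Three elementary facts are used throughout. First,
\begin{equation}\label{deep}
F(x)=-y^Td\qquad\text{if } x-p_i\in C_y\text{ for all } i,
\end{equation}
and such points $x$ exist if $C_y$ has interior points. Secondly, if $f$ has Lipschitz constant $\Lambda$ on a set containing all $x-p_i$, then
\begin{equation}\label{lip}
\Big|\sum_i\mu_if(x-p_i)\Big|\leq\Lambda\sum_i|\mu_i|\,\|p_i-p_1\|.
\end{equation}
Thirdly, a bounded {\em piecewise affine} function (continuous, with finitely many polyhedral pieces) attains its extrema on every non-empty finite union of polyhedra, by linear programming.

\section{Existence of optimal solutions}\label{sec2}

We treat in turn instances whose repelling points coincide, arbitrary instances for $n=2$, and arbitrary instances for $n\geq3$. The following condition plays a central role:
\begin{itemize}
\item[(F)] Every point of $S$ belongs to a facet.
\end{itemize}
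The number of facets may be infinite.

\subsection{The case of the repelling points being equal}

We begin by adapting the argument of \cite[Proposition 3.10]{ANY16} to gauges.

\begin{proposition}\label{p1}
Let $m_a=m_b=m$ and $b_1=\dots=b_m=b$, so that $d=\sum_i(a_i-b)$. The optimal value of \eqref{W} is $-\gamma(d)$. A point $x$ is optimal if and only if some cone $C_y$ contains $d,x-a_1,\dots,x-a_m$.
\end{proposition}
\begin{proof}
For the objective function $F$ we have
$$F(x)+\gamma(d)=\sum_i\gamma(x-a_i)+\gamma(d)-\gamma\Big(\sum_i(x-a_i)+d\Big)\geq0 .$$
Equality holds if the $m+1$ vectors lie in one cone $C_y$. Conversely, in case of equality they lie in $C_y$ for any subgradient $y$ of $\gamma$ at their sum.

It remains to show $\inf F\leq-\gamma(d)$. If $\gamma$ is differentiable at $z$, then
$$\lim_{t\to\infty}F(tz)=-\nabla\gamma(z)^Td=-\gamma(z)-\nabla\gamma(z)^T(d-z).$$
Such points $z$ are dense and the gradients are bounded, so we can let $z$ tend to $d$.
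\end{proof}

\begin{theorem}\label{th1}
For every gauge $\gamma$ on $\R^n$ the following holds.
\begin{enumerate}[(i)]
\item All instances with $m_a=m_b$ and equal repelling points are solvable if and only if {\rm(F)} holds. Moreover, {\rm(E$_n$)} implies {\rm(F)}.
\item Assume there are only finitely many facets, which is the case if the unit ball is semialgebraic. Then each of {\rm(E$_2$)} and {\rm(E)} is equivalent to $\gamma$ being polyhedral.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Under (F), the vector $d$ lies in a cone $C_y$ with interior points. By \eqref{deep}, the value $-\gamma(d)$ is attained. For the remaining claims, extend a given $u\in S$ to a basis $u,a_2,\dots,a_n$, set $a_1=0$ and choose $b$ such that $d=u$. If this instance has an optimal solution $x$, some $C_y$ contains $u$, $x$ and all $x-a_i$. This cone spans $\R^n$, so $u$ belongs to a facet.

(ii) If $\gamma$ is polyhedral, balanced functions are bounded and piecewise affine, whence (E) holds. Now assume (E$_2$) and let $\gamma$ be differentiable at $u\in S$. Then $y=\nabla\gamma(u)$ is the only $y\in K$ with $u\in C_y$. Proposition \ref{p1} with $a_1=0$, arbitrary $a_2$ and $d=u$ yields $a_2\in C_y-C_y$. Thus $u$ belongs to a facet. The union of the finitely many facets is closed and dense in $S$, so it equals $S$. Hence $\gamma$ is a maximum of finitely many linear functions.

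Finally, the boundary of a semialgebraic set lies in the zero set of a non-zero polynomial. The affine hulls of different facets give different affine factors of this polynomial, so there are only finitely many facets.
\end{proof}

In particular, (E$_2$) fails for every strictly convex norm, as such a norm has no facets.

\subsection{The case of dimension two}

Let $n=2$. Condition (F) now means that $S$ is a union of non-degenerate segments. A point $u\in S$ at which $\gamma$ is not differentiable is called a {\em corner}. For $u\in S$ and $v\notin\R u$ we define
$$\psi_{u,v}(r):=\gamma(u+rv)-\gamma(u)-r\gamma'(u;v),\qquad r\geq0 .$$
This function is convex, non-negative and of order $o(r)$ as $r\downarrow0$. In particular, $\psi_{u,v}(2r)\geq2\psi_{u,v}(r)$. We call the direction $v$ {\em straight} at $u$ if $\psi_{u,v}$ vanishes near $0$. Otherwise $\psi_{u,v}(r)>0$ for all $r>0$, and we call $v$
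$$\text{{\em slow}\quad if }\ \liminf_{r\downarrow0}\frac{\psi_{u,v}(2r)}{\psi_{u,v}(r)}=2,\qquad\qquad\text{{\em fast}\quad if }\ \liminf_{r\downarrow0}\frac{\psi_{u,v}(2r)}{\psi_{u,v}(r)}>2 .$$
The latter is the condition of positive increase from the theory of regular variation \cite[Chapter 2]{BGT87}, applied to $\psi_{u,v}(r)/r$ at zero. The two open half-planes bounded by $\R u$ are the {\em sides} of $u$. Under (F), at least one side of each $u\in S$ consists of straight directions.

We can now state our main result.

\begin{theorem}\label{th2}
A gauge on $\R^2$ satisfies {\rm(E$_2$)} if and only if it satisfies {\rm(F)}. Furthermore, these statements are equivalent:
\begin{enumerate}[(a)]
\item {\rm(E)} holds.
\item The counting rule holds.
\item {\rm(E$_3$)} holds.
\item {\rm(F)} holds and no corner has a fast direction.
\item {\rm(F)} holds and each side of each corner contains a direction which is not fast.
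\end{enumerate}
\end{theorem}

The proof is prepared by three propositions. Given $u\in S$ and $v\notin\R u$, we use the coordinates $x=tu+sv$. There are $y_-,y_+\in\partial\gamma(u)\subseteq K$ such that
$$\gamma'(u;x)=y_-^Tx+c\,s_+,\qquad y_+^Tx=y_-^Tx+c\,s,$$
where $c:=\gamma'(u;v)+\gamma'(u;-v)\geq0$. We have $c>0$ exactly if $u$ is a corner. The function
$$e(t,s):=\gamma(tu+sv)-\gamma'(u;tu+sv)$$
is non-negative and Lipschitz, and it is sublinear on each of the half-planes $s\geq0$ and $s\leq0$. It satisfies $e(1,0)=0$, $e(-1,0)=\gamma(-u)+1>0$ and
\begin{equation}\label{epsi}
e(t,\pm s)=t\,\psi_{u,\pm v}(s/t)\qquad(t>0,\ s\geq0).
\end{equation}
Hence $e(\cdot,s)$ is convex with limit $0$ at $+\infty$, and so it is non-increasing. It is strictly decreasing if $s>0$ and $v$ is not straight. For $t\geq0$, the function $e(t,\cdot)$ is non-increasing on $(-\infty,0]$ and non-decreasing on $[0,\infty)$.

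With $p_i=\tau_iu+\alpha_iv$, a balanced function takes the form
\begin{equation}\label{dec}
F(tu+sv)=-y_-^Td+c\,\varphi(s)+R(t,s),
\end{equation}
where
$$\varphi(s):=\sum_i\mu_i(s-\alpha_i)_+,\qquad R(t,s):=\sum_i\mu_i\,e(t-\tau_i,s-\alpha_i).$$
The function $\varphi$ is piecewise affine. It vanishes near $-\infty$ and equals $\varphi(\infty):=-\sum_i\mu_i\alpha_i$ near $+\infty$.

\begin{proposition}\label{p2}
Assume {\rm(F)} and let $F$ be a balanced function which does not attain its infimum. Then there is a corner $u$ such that, for every $v\notin\R u$, the function $\varphi$ has a smallest minimizer $s^*$, and
$$\varphi(s^*)<\min\{0,\varphi(\infty)\},\qquad R(t,s^*)>0\quad\text{for all }t\in\R .$$
\end{proposition}
\begin{proof}
By (F) and \eqref{deep}, $F$ takes the value $-\gamma(d)$. Therefore
\begin{equation}\label{strict}
\inf F<-\gamma(d)\leq-y^Td\qquad\text{for all }y\in K.
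\end{equation}
A minimizing sequence $(x^\nu)$ has no bounded subsequence. We may assume $x^\nu/\gamma(x^\nu)\to u\in S$. For any $v\notin\R u$, its coordinates satisfy $t^\nu\to\infty$ and $s^\nu/t^\nu\to0$.

The right derivatives of $\psi_{u,\pm v}$ tend to $0$ as $r\downarrow0$. By \eqref{epsi}, the Lipschitz constant of $e$ on the sector $|s|\leq\eta t$ tends to $0$ as $\eta\downarrow0$. Thus \eqref{lip} gives $R(t^\nu,s^\nu)\to0$, and \eqref{dec} gives
\begin{equation}\label{low}
\inf F\geq-y_-^Td+c\min\varphi .
\end{equation}
Using \eqref{strict} for $y_-$, we get $c>0$ and $\min\varphi<0$. In particular, $s^*$ exists. Since $-y_+^Td=-y_-^Td+c\,\varphi(\infty)$, \eqref{strict} for $y_+$ gives $\min\varphi<\varphi(\infty)$. The last claim follows from $F(tu+s^*v)>\inf F$ together with \eqref{dec} and \eqref{low}.
\end{proof}

In a slow direction there are scales at which the remainder $e$ is almost a multiple of the kink $s_+$.

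\begin{proposition}\label{p3}
If $v$ is slow at $u$, there is a sequence $t_k\to\infty$ such that
$$\frac{e(t_k-\tau,s)}{e(t_k,1)}\to s\qquad\text{for all }\tau\in\R,\ s>0 .$$
\end{proposition}
\begin{proof}
The function $\theta:=e(\cdot,1)$ is positive, convex and decreasing. For $r=1/(2T)$ we have $\theta(T)/\theta(2T)=\psi_{u,v}(2r)/(2\psi_{u,v}(r))$. So, for $k\geq2$, we can choose $T_k\geq1$ with $\theta(2T_k)\geq(1-k^{-3})\theta(T_k)$. Convexity yields
$$\theta(k^2T_k)\geq\theta(T_k)-(k^2-1)\big(\theta(T_k)-\theta(2T_k)\big)\geq(1-1/k)\,\theta(T_k).$$
Set $t_k:=kT_k$. For large $k$, both $t_k$ and $(t_k-\tau)/s$ lie in $[T_k,k^2T_k]$. The claim now follows from $e(t_k-\tau,s)=s\,\theta((t_k-\tau)/s)$.
\end{proof}

The next estimate holds on the whole plane. It will exclude optimal solutions away from the direction $u$.

\begin{proposition}\label{p4}
For all $D,\varepsilon>0$ there is $T\geq0$ such that
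$$e(t+T,s')\leq e(t,s)+\varepsilon\qquad\text{whenever }t\in\R\text{ and }|s-s'|\leq D .$$
\end{proposition}
\begin{proof}
Let $\Lambda$ be a Lipschitz constant of $e$ and $M:=\Lambda/e(-1,0)$. We first show that
\begin{equation}\label{mono}
e(t+M|s-s''|,s'')\leq e(t,s)\qquad\text{if $s''$ lies between $0$ and $s$.}
\end{equation}
Let $0\leq s''\leq s$; the other sign is treated in the same way. Set $t_0:=t+Ms$ and consider the convex function $\chi(\lambda):=e(t_0-M\lambda,\lambda)$ for $\lambda\geq0$. If $t_0\geq0$, then $\chi(\lambda)\geq0=\chi(0)$. If $t_0<0$, then
$$\chi(\lambda)\geq e(t_0-M\lambda,0)-\Lambda\lambda=(|t_0|+M\lambda)\,e(-1,0)-\Lambda\lambda=\chi(0).$$
Hence $\chi$ is non-decreasing, and $\chi(s'')\leq\chi(s)$ is \eqref{mono}.

Given $s'$, let $s''$ be the point between $0$ and $s$ which is nearest to $s'$. Then $|s-s''|\leq D$, $|s'-s''|\leq D$ and $s''(s'-s'')\geq0$. For $T'\geq 0$, sublinearity on a half-plane and \eqref{mono} give
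$$e(t+MD+T',s')\leq e(t+MD,s'')+e(T',s'-s'')\leq e(t,s)+\max\{e(T',D),e(T',-D)\}.$$
The maximum is at most $\varepsilon$ for large $T'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
By Theorem \ref{th1}, (E$_2$) implies (F). Conversely, assume (F) and suppose that an instance with two points of each kind is unsolvable. Take $u$ from Proposition \ref{p2} and choose $v$ such that $-v$ is straight. For large $t$, only the points with $\alpha_i<s^*$ contribute to $R(t,s^*)$. As $R(t,s^*)>0$, one of them is attracting. The left slope $\sum_{\alpha_i<s^*}\mu_i$ of $\varphi$ at its smallest minimizer is negative. Hence both repelling points satisfy $\alpha_i<s^*$. But then $\varphi$ is non-increasing on $[s^*,\infty)$, contrary to $\varphi(s^*)<\varphi(\infty)$.

The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) and (d)$\Rightarrow$(e) are clear.

(e)$\Rightarrow$(a). Suppose a balanced function does not attain its infimum, and take $u$ from Proposition \ref{p2}. One side of $u$ consists of straight directions. On the other side we choose a direction $v$ which is not fast. Again only the points with $\alpha_i<s^*$ contribute to $R(t,s^*)$ for large $t$. If $v$ is straight, then $R(t,s^*)=0$ for large $t$. If $v$ is slow, Proposition \ref{p3} gives
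$$\frac{R(t_k,s^*)}{e(t_k,1)}\to\sum_i\mu_i(s^*-\alpha_i)_+=\varphi(s^*)<0 .$$
Both cases contradict Proposition \ref{p2}.

(c)$\Rightarrow$(d). Condition (F) follows from (E$_2$). Suppose $v$ is fast at a corner $u$. Then $-v$ is straight, and there is $\lambda>2$ with $\psi_{u,v}(2r)\geq\lambda\psi_{u,v}(r)>0$ for small $r>0$. Choose $L>3$ with $\frac1\lambda+\frac2{L-1}<\frac12$. By convexity and \eqref{epsi}, there is $t_1>0$ such that for all $t\geq t_1$
\begin{equation}\label{fast}
e(t,L+1)\leq e(t,L-1)+\tfrac2{L-1}\,e(t,2L-2)<\tfrac12\,e(t,2L-2),
\end{equation}
and $e(t,\cdot)$ vanishes on $[-2,0]$. The number
$$\eta:=\min_{|s|\leq1}\big[e(t_1,s+2L-1)-e(t_1+1,s+2L-1)\big]$$
is positive. Fix $\varepsilon>0$ with $3\varepsilon<\min\{c,\eta\}$ and take $T$ from Proposition \ref{p4} for $D=2L$. We consider the instance
$$a_1=-(2L-1)v,\quad a_2=a_3=0,\qquad b_1=b_2=-(T+1)u-Lv,\quad b_3=-(T+1)u+v .$$
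For this instance, the functions in \eqref{dec} are
\begin{align*}
\varphi(s)&=(s+2L-1)_++2s_+-2(s+L)_+-(s-1)_+,\\
R(t,s)&=e(t,s+2L-1)+2e(t,s)-2e(t+T+1,s+L)-e(t+T+1,s-1).
\end{align*}
We have $\varphi(s)=|s|-1$ for $|s|\leq1$ and $\varphi(s)\geq0$ otherwise. Proposition \ref{p4} gives $e(t+T+1,s+L)\leq e(t,s)+\varepsilon$ and $e(t+T+1,s-1)\leq e(t+1,s+2L-1)+\varepsilon$. Hence
\begin{equation}\label{Rlow}
R(t,s)\geq e(t,s+2L-1)-e(t+1,s+2L-1)-3\varepsilon\geq-3\varepsilon .
\end{equation}
We claim that $c\,\varphi(s)+R(t,s)>-c$ for all $(t,s)$.

Case 1: $|s|\geq1$. Then $c\,\varphi(s)+R(t,s)\geq-3\varepsilon>-c$.

Case 2: $|s|\leq1$ and $t\leq t_1$. By convexity, the difference in \eqref{Rlow} is non-increasing in $t$. Thus $R(t,s)\geq\eta-3\varepsilon>0$.

Case 3: $|s|\leq1$ and $t\geq t_1$. The last term of $R$ vanishes. Monotonicity and \eqref{fast} give $R(t,s)\geq e(t,2L-2)-2e(t,L+1)>0$.

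This proves the claim. On the other hand, $c\,\varphi(0)+R(t,0)\to-c$ as $t\to\infty$. So the instance is unsolvable, contrary to (E$_3$).
\end{proof}

The counting rule does not force polyhedrality, and it cannot be read off from the cones on which the norm is linear.

\begin{example}\label{ex1}
For a summable sequence of numbers $c_k>0$, consider the norm
$$\gamma(t,s):=|t|+|s|+\sum_{k=1}^\infty c_k\,|s-2^{-k}t| .$$
It is not polyhedral, and its cones of linearity do not depend on $(c_k)$. Set $u:=(1,0)/\gamma(1,0)$ and $v:=(0,1)/\gamma(1,0)$. Near every point of $S$ other than the corners $\pm u$, the norm coincides with a polyhedral function. It is linear on the quadrant $t\geq0\geq s$, so (F) holds and $-v$ is straight at $u$. With $\beta:=2/\gamma(1,0)$ we have, for $r<1/2$,
$$\psi_{u,v}(r)=\beta\sum_{k\geq2}c_k(r-2^{-k})_+,\qquad\psi_{u,v}(2r)=2\beta\sum_{k\geq2}c_{k-1}(r-2^{-k})_+ .$$
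Only indices with $2^{-k}<r$ contribute. Hence the quotient tends to $2\lim c_{k-1}/c_k$ whenever this limit exists. Theorem \ref{th2} yields:
\begin{itemize}
\item For $c_k=k^{-2}$, property (E) and the counting rule hold.
\item For $c_k=2^{-k}$, property (E$_2$) holds but (E$_3$) fails.
\end{itemize}
In particular, (E$_3$) cannot be replaced by (E$_2$) in statement (c).
\end{example}

\begin{remark}\label{rem1}
For the gauge $(x,z)\mapsto\gamma(x)+\|z\|_1$, a balanced function is the sum of a balanced function of $x$ and a bounded piecewise affine function of $z$. So this gauge satisfies (E) or (E$_m$) if and only if $\gamma$ does. By Example \ref{ex1}, non-polyhedral norms obeying the counting rule exist in every dimension $n\geq2$.
\end{remark}

\subsection{The case of dimension at least three}

In higher dimensions, the counting rule cannot be tested with any fixed number of points.

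\begin{theorem}\label{th3}
For all $n\geq3$ and $m\geq1$ there is a norm on $\R^n$ which satisfies {\rm(E$_m$)} but not {\rm(E$_{4m+4}$)}.
\end{theorem}

The idea is to perturb a polygonal norm, at widely separated scales, by $2m+1$ slightly different polygonal norms. On any $2m$ points, one of them agrees with the original norm and acts like a slow direction. A larger instance can detect all the differences at once.

\begin{proof}
By Remark \ref{rem1} we may assume $n=3$. Let $N:=2m+1$, let $P\subseteq\R^2$ be a regular polygon with $2N+4$ vertices and centre $0$, and let $\sigma$ be the norm with unit ball $P$. Fix an edge $I$ and the linear function $\ell$ with $\ell=1$ on $I$. Then $|\ell|\leq\sigma$, and $\ell=\sigma$ holds exactly on $\cone I$.

Let $\pm z_1,\dots,\pm z_N$ be the vertices outside $\pm I$. For each $j$, cut $z_j$ and $-z_j$ off $P$ by the chords which remove one third of each adjacent edge. Let $\sigma_j\geq\sigma$ be the norm of the resulting polygon. The sets $U_j:=\{w\mid\sigma_j(w)>\sigma(w)\}$ are pairwise disjoint, and all $\sigma_j$ agree with $\sigma$ near $I$. We continue the sequence by $\sigma_{k+N}:=\sigma_k$, set $\rho_k:=1/k!$ and define a norm on $\R^2\times\R$ by
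$$\gamma(w,t):=\sigma(w)+\delta\sum_{k=1}^\infty\rho_k\max\big\{\sigma_k(w),\,|\ell(w)+\rho_kt|\big\}.$$
The number $\delta>0$ is fixed in the first step.

\medskip
{\em Step 1: {\rm(E$_{4m+4}$)} fails.}
We write $\Delta_{q,h}f(w):=f(w+q+h)+f(w+q-h)-2f(w+q)$, which is non-negative for convex $f$. Let $z$ be the midpoint of $I$. We have $\Delta_{0,z}\sigma(w)\leq2$. Equality requires $\sigma(w\pm z)=\sigma(w)+\sigma(\pm z)$ for both signs, that is, $w\in\cone I\cap(-\cone I)=\{0\}$. As $\Delta_{0,z}\sigma$ is bounded and piecewise affine, we can choose $\delta>0$ such that
\begin{equation}\label{gap}
\Delta_{0,z}\sigma(w)\leq2-4\delta\qquad\text{if }\sigma(w)\geq1 .
\end{equation}

Let $r_0$ be the maximum of $\sigma_j(w)+|\ell(w)|$ over all $j$ and all $w$ with $\sigma(w)\leq2$. For $j=1,\dots,N$, choose a closed segment $J_j$ in the relative interior of an edge of $P$ at $z_j$ such that $\sigma_j$ is not affine on $J_j$. On this segment $\sigma_j>|\ell|$. Define $q_j,h_j$ by $[q_j-h_j,q_j+h_j]=\lambda J_j$. By homogeneity and Lipschitz continuity, we can take $\lambda$ so large that, whenever $\sigma(w)\leq1$,
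\begin{equation}\label{far}
\Delta_{q_j,h_j}\sigma_j(w)\geq3\qquad\text{and}\qquad\sigma_j-|\ell|\geq r_0\ \text{ on }w+\lambda J_j .
\end{equation}
Set $A:=-\Delta_{0,z}+\sum_{j=1}^N\Delta_{q_j,h_j}$ and $g_{k,r}:=\max\{\sigma_k,|\ell+r|\}$. Then
$$F(w,t):=A\sigma(w)+\delta\sum_k\rho_k\,Ag_{k,\rho_kt}(w)$$
is the objective function of an instance with $2N+2=4m+4$ points of each kind, all in the plane $t=0$. The attracting points are $0$ (twice) and $-q_j\pm h_j$. The repelling points are $\pm z$ and $-q_j$ (twice).

Since $\sigma_k(z)=\ell(z)=1$, we have $\Delta_{0,z}g_{k,r}\leq2$ and so $Ag_{k,r}\geq-2$. With \eqref{gap} and $\sum_k\rho_k<2$, this gives $F(w,t)>-2$ for $\sigma(w)\geq1$.

Now let $\sigma(w)\leq1$. If $|r|\geq r_0$, then $g_{k,r}$ is affine on $2P$, whence $Ag_{k,r}(w)\geq0$. If $|r|\leq r_0$ and $j\equiv k \pmod N$, then \eqref{far} shows that $g_{k,r}=\sigma_j$ on $w+\lambda J_j$, whence $Ag_{k,r}(w)\geq1$. For $r=\rho_kt$, the second case occurs for all large $k$. As $A\sigma\geq-2$, we again obtain $F(w,t)>-2$.

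Finally, $A\sigma(0)=-2$ because $\sigma$ is affine on each $\lambda J_j$. For fixed $k$ and large $t$, the function $g_{k,\rho_kt}$ is affine on any given bounded set, so $Ag_{k,\rho_kt}(0)=0$. These numbers are uniformly bounded by \eqref{lip}. Thus $F(0,t)\to-2$ as $t\to\infty$, and the instance is unsolvable.

\medskip
{\em Step 2: {\rm(E$_m$)} holds.}
Suppose that a balanced function $F$ with $2m$ points $p_i=(w_i,\tau_i)$ does not attain its infimum. Take a minimizing sequence with $\|x^\nu\|\to\infty$ and $x^\nu/\|x^\nu\|\to u=(\bar w,\bar t)$. Replacing all $p_i$ and $x^\nu$ by their negatives if necessary, we may assume that either $u=(0,1)$, or $\bar w\neq0$ and $\ell(\bar w)\geq0$.

Case 1: $\bar w\neq0$, and $\ell(\bar w)<\sigma(\bar w)$ or $\bar t<0$. There is a neighbourhood of $u$ on which $|\ell(w)+\rho_kt|\leq\sigma(w)$ for all large $k$. There are only $N$ different norms $\sigma_k$. Hence $\gamma$ agrees with a polyhedral function on a polyhedral cone $C$ having $u$ in its interior. On the polyhedron $\bigcap_i(p_i+C)$, the function $F$ is bounded and piecewise affine. This polyhedron contains $x^\nu$ for large $\nu$. So $\inf F$ is attained, a contradiction.

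Case 2: $\ell(\bar w)=\sigma(\bar w)>0$ and $\bar t\geq0$. Choose an endpoint $z_0$ of $I$ such that $\bar w$ is not a multiple of the other endpoint. Let $s$ be the linear function with $\ell+s=1$ on the second edge at $z_0$. Note that $s\neq0$ and $s(z_0)=0$. Near $u$ and near $(z_0,0)$ we have $\sigma_k=\sigma=\ell+s_+$ and $\ell(w)+\rho_kt>0$ for all $k$. On conic neighbourhoods of these two points, it follows that
\begin{equation}\label{red}
\gamma(w,t)=\Big(1+\delta\sum_k\rho_k\Big)\ell(w)+\tilde\gamma(s(w),t),\qquad\tilde\gamma(s,t):=s_++\delta\sum_k\rho_k\max\{0,s,\rho_kt\}.
\end{equation}
The sublinear function $\tilde\gamma$ is linear on each of the cones
$$\{s\leq0,\ t\leq0\},\quad\{s\leq0\leq t\},\quad\{s\geq t_+\},\quad\{\rho_{k+1}t\leq s\leq\rho_kt\}\quad(k\geq1),$$
and these cones cover the plane. Its gradients on the first three cones are affinely independent. Subtracting a suitable linear function therefore turns $\tilde\gamma$ into a gauge with (F). This changes balanced functions only by constants.

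Non-straight directions of this gauge occur only at the ray through $(s,t)=(0,1)$, on the side $s>0$. For a suitable multiple of the direction $(1,0)$, the function $\psi$ there is a positive multiple of $\sum_l\rho_l(r-\rho_l)_+$. For $r=\sqrt k\,\rho_k$ and $k\geq4$ we have $2r\leq\rho_{k-1}$, so only indices $l\geq k$ contribute to $\psi(r)$ and $\psi(2r)$. Thus
$$\frac{\psi(2r)}{\psi(r)}\leq\frac{2r}{r-\rho_k}=\frac{2\sqrt k}{\sqrt k-1}\to2 ,$$
and the direction is slow. By Theorem \ref{th2}, $\tilde F(s,t):=\sum_i\mu_i\tilde\gamma(s-s(w_i),t-\tau_i)$ has a minimizer $(s^*,t^*)$.

By \eqref{red}, there is a constant $\kappa$ with $F(w,t)=\kappa+\tilde F(s(w),t)$ whenever all $(w,t)-p_i$ lie in the two conic neighbourhoods. This applies to $x^\nu$ for large $\nu$, so $\inf F\geq\kappa+\tilde F(s^*,t^*)$. It also applies to $(w^*+\lambda' z_0,t^*)$, where $s(w^*)=s^*$ and $\lambda'$ is large. This point minimizes $F$, a contradiction.

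Case 3: $u=(0,1)$. Set $\pi:=\sigma-\ell$ and $\pi_k:=\sigma_k-\ell$. For $t\geq0$ we have $-\ell(w)-\rho_kt\leq\sigma_k(w)$. On this half-space, $\gamma(w,t)$ therefore differs from $\pi(w)+\delta\sum_k\rho_k(\pi_k(w)-\rho_kt)_+$ by a linear function. Hence there is a constant $\kappa$ such that, for $t\geq\max_i\tau_i$,
$$F(w,t)=\kappa+\Phi(w)+\delta\sum_k\rho_kR_k(w,t),$$
where
$$\Phi(w):=\sum_i\mu_i\pi(w-w_i),\qquad R_k(w,t):=\sum_i\mu_i\big(\pi_k(w-w_i)-\rho_k(t-\tau_i)\big)_+ .$$
The functions $R_k$ are uniformly bounded by \eqref{lip}, and each of them vanishes at $x^\nu$ for large $\nu$. The bounded piecewise affine function $\Phi$ has a minimizer $w^*$. We obtain $\inf F\geq\kappa+\Phi(w^*)$. Since $\pi$ and all $\pi_k$ vanish on $\cone I$, the value $\kappa$ is taken by $F$. Consequently $\Phi(w^*)<0$.

As $N>2m$, some $U_j$ contains none of the points $w^*-w_i$. Let $k\to\infty$ with $k\equiv j\pmod N$, and set $t_k:=1/(\sqrt k\,\rho_k)$. From $\rho_{k-1}t_k=\sqrt k$ we get $R_l(w^*,t_k)=0$ for all $l<k$, once $k$ is large. From $\rho_kt_k\to0$ and the choice of $j$ we get $R_k(w^*,t_k)\to\Phi(w^*)$. Since $\sum_{l>k}\rho_l=o(\rho_k)$, it follows that
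$$F(w^*,t_k)=\kappa+\Phi(w^*)+\delta\rho_k\big(\Phi(w^*)+o(1)\big)<\inf F$$
for large $k$. This contradiction completes the proof.
\end{proof}

\section{Size of optimal solutions}\label{sec3}

A method which works on a compact feasible set needs a bound on the position of an optimal solution. The non-polyhedral gauges which obey the counting rule admit no bound in terms of the size of the data.

\begin{corollary}\label{cor1}
A gauge on $\R^n$ is polyhedral if and only if there is $M>0$ such that every instance of \eqref{W} with $m_a=m_b$ and $\|a_i\|,\|b_j\|\leq1$ has an optimal solution $x$ with $\|x\|\leq M$.
\end{corollary}
\begin{proof}
Let $K$ be a polytope with vertices $y_l$. Their differences span $\R^n$. The hyperplanes $(y_l-y_{l'})^T(x-p_i)=0$, $l\neq l'$, therefore cut $\R^n$ into finitely many pointed polyhedra. The objective function is affine and bounded on each of them, so some vertex is optimal. This vertex solves a regular linear system whose matrix comes from a finite list depending only on $K$, and whose right-hand side is uniformly bounded. This yields $M$.

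Conversely, let $M$ be given. Let $a_1,\dots,a_{n+1}$ be the vertices of a regular simplex inscribed in the Euclidean unit sphere, and let $r$ be its inradius. For $\|u\|=1$, place all repelling points at $-u$. Then $d=(n+1)u$. By Proposition \ref{p1}, $u$ lies in a cone $C_y$ which contains a ball of radius $r$ whose centre has norm at most $M$. Different cones $C_y$ have disjoint interiors, so only finitely many of them contain such a ball. These cones cover $\R^n$, and hence $\gamma$ is polyhedral.
\end{proof}

\section{Summary}

We investigated for which gauges the solvability of \eqref{W} is decided by counting points. Among semialgebraic gauges these are exactly the polyhedral ones (Theorem \ref{th1}). The same holds among all gauges if a uniform bound on the solutions is demanded (Corollary \ref{cor1}). Without such restrictions the class is strictly larger in every dimension $n\geq2$. Theorem \ref{th2} describes it completely in the plane, where three points of each kind decide membership. For $n\geq3$ we do not have a geometric description of the whole class. Condition (F) remains necessary, and Theorem \ref{th3} shows that no test with a bounded number of points is possible.

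\begin{thebibliography}{9}

\bibitem{ANY16}
N.~T. An, N.~M. Nam and N.~D. Yen.
A d.c.\ algorithm via convex analysis approach for solving a location problem involving sets.
{\em J. Convex Anal.} 23 (2016). arXiv:1404.5113.

\bibitem{BGT87}
N.~H. Bingham, C.~M. Goldie and J.~L. Teugels.
{\em Regular Variation}. Cambridge University Press, 1987.

\bibitem{CHJT92}
P.-C. Chen, P. Hansen, B. Jaumard and H. Tuy.
Weber's problem with attraction and repulsion.
{\em J. Regional Sci.} 32 (1992), 467--486.

\bibitem{DL20}
S. vom Dahl and A. L\"ohne.
Solving polyhedral d.c.\ optimization problems via concave minimization.
arXiv:1905.11228, 2019.

\bibitem{DW91}
Z. Drezner and G.~O. Wesolowsky.
The Weber problem on the plane with some negative weights.
{\em INFOR} 29 (1991), 87--99.

\bibitem{Durier90}
R. Durier.
On Pareto optima, the Fermat--Weber problem, and polyhedral gauges.
{\em Math. Programming} 47 (1990), 65--79.

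\bibitem{LW17}
A. L\"ohne and A. Wagner.
Solving DC programs with a polyhedral component utilizing a multiple objective linear programming solver.
{\em J. Global Optim.} 69 (2017), 369--385. arXiv:1610.05470.

\bibitem{ND97}
S. Nickel and E.-M. Dudenh\"offer.
Weber's problem with attraction and repulsion under polyhedral gauges.
{\em J. Global Optim.} 11 (1997), 409--432.

\bibitem{Walsh07}
C. Walsh.
The horofunction boundary of finite-dimensional normed spaces.
{\em Math. Proc. Cambridge Philos. Soc.} 142 (2007), 497--507. arXiv:math/0510105.

\end{thebibliography}

\end{document}
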